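# One Bit Is Not Enough: The Exact Redundancy of Decoding a Hierarchy with No Large Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sattath's structure-sensitive information theory assigns an entropy $H_U$ to an alphabet with a normalized hierarchical structure. It claims, on experimental evidence, that some binary code has distance-sensitive length at most $H_U+1$. Can one bit of excess also guarantee that the levels of the hierarchy are actually decoded on time? We study the *decoding length*: the expected number of bits read until the cluster of a letter is known, averaged over the levels. It dominates Sattath's length.

When no cluster has probability above $\log_2e-1=0.4426\ldots$, the worst-case excess of the optimal decoding length over $H_U$ is exactly

$$\kappa=\log_2\frac{e^{1-\gamma}}{\ln 2}=1.1387\ldots,$$

where $\gamma$ is Euler's constant. The examples that approach $\kappa$ are uniform distributions on ternary strings, with level weights built from the Möbius function. Without the restriction on clusters, the worst case lies between $1.347$ and $1.610$.

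For Sattath's own length, the optimal excess can be more than $0.29$ on arbitrarily large uniform alphabets, so Gallager's bound has no analogue with the same constant. The algorithm proposed for the one-bit claim has unbounded excess.

# Introduction

In traditional information theory (IT) the best prefix code exceeds the entropy by less than one bit. If no letter has probability above $p$, the excess is at most $p+0.0861$ (2). Sattath (1) extends entropy to alphabets arranged in a hierarchy of clusters, and proves that the resulting $H_U$ is a lower bound on a distance-sensitive code length $\mu_U$. He also proposes an algorithm, tested but not proved, for reaching $H_U+1$. This work shows how far such bounds can go.

The picture behind $\mu_U$ is that a decoder learns a letter gradually, coarse features first. Part 1 measures this directly, by a decoding length $L_U\ge\mu_U$. The quantity $L_U$ is not defined in (1), but it comes from the rule used there for all the basic notions: evaluate on each reduced alphabet, then average. Part 1 also gives an example on which the proposed algorithm fails, and states the theorems.

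Part 2 constructs codes. It serves all clusters at once by the random-generation trees of Knuth and Yao (3), after a random change of scale. The periodic excess of a single such tree, its mean $1.1099\ldots$ and its Fourier series are known (3, 4).

Part 3 contains the main result, a matching lower bound for **all** codes. It does not follow from the optimality of Knuth–Yao trees. A random generator consumes fair bits, whereas a code may split its nodes unevenly and so adjust its scale to the hierarchy. We show that this freedom runs out when there are many levels.

The table lists the bounds obtained on the worst-case excess of the best code over $H_U$.

| Length | Normalized hierarchical structures | At least (Part 3) | At most (Part 2) |
|---|---|---|---|
| $L_U$ | no cluster above $0.4426\ldots$ | $1.1387\ldots$ | $1.1387\ldots$ |
| $L_U$ | all | $1.3474\ldots$ | $1.6099\ldots$ |
| $\mu_U$ | no cluster above $0.4426\ldots$ | $0.2911\ldots$ | $1.1387\ldots$ |

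Among earlier methods, the interval algorithm (5) can be adapted to give $L_U\le H_U+3$. The nearest lower bounds concern the trade-off between redundancy and a hard limit on decoding delay (6). We know of no earlier lower bound for the present problem beyond the traditional one bit. Whether $\mu_U\le H_U+1$ can always be reached by *some* code is not decided here.

# Part 1 – Code length on a hierarchical structure

Logarithms are to base 2, except for $\ln$. The fractional part of $x$ is $\{x\}$.

## Section 1.1 Definitions and notation

**Definition 1.1.1.** (hierarchical structure): Let $P$ be a positive probability on a finite alphabet $A$.

1. A *normalized hierarchical structure* is a set $S$ of partitions of $A$, with positive weights $\hat S(s)$ that sum to 1. The partitions form a chain under refinement, each has at least two components, and the finest consists of singletons.
2. A *cluster* is a component of a partition in $S$.
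3. $D(a,b)$ is the total weight of the partitions that separate $a$ from $b$.
4. $H_U=\sum_s\hat S(s)H(P^s)$, where $P^s$ is the probability induced on the components of $s$.

The distances $D$ are the normalized ultrametrics, and $H_U$ is the ultrametric entropy; see (1), 1.3.9 and 2.1.2.

**Definition 1.1.2.** (two code lengths): Let $C$ be a binary code tree with leaves $A$. Identify a node $v$ with the set of letters under it, and call its children $v_0,v_1$.

1. Sattath's length is
$$\mu_U(C)=\sum_{v\text{ internal}}P(v)\,D(v_0,v_1),$$
where $D(v_0,v_1)$ is the expected distance between independent letters drawn from $P(\cdot|v_0)$ and $P(\cdot|v_1)$.
2. $L_s(C)$ is the expected depth of the first node, on the path to a random letter, that lies inside one component of $s$. The *decoding length* is
$$L_U(C)=\sum_s\hat S(s)L_s(C).$$
3. $\mu_U^*$ and $L_U^*$ are the minima over $C$.

When $S$ contains only the partition into singletons, both lengths are the traditional one.

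**Lemma 1.1.3.** $L_U(C)=\sum_{v\text{ internal}}P(v)\max_{a\in v_0,\,b\in v_1}D(a,b)$. Hence $H_U\le\mu_U(C)\le L_U(C)$.

**Proof**: A node $v$ adds $P(v)$ to $L_s$ exactly when it meets two components of $s$. The coarsest such $s$ separates some $a\in v_0$ from some $b\in v_1$, and so do all finer partitions. The total weight of these partitions is therefore the stated maximum. The inequality $H_U\le\mu_U$ is Theorem 1.4.3 of (1). ∎

## Section 1.2 The proposed algorithm can be far from the entropy

Algorithm 1.4.4 of (1) starts from the ultrametric tree and optimizes its two subtrees recursively. It then tries all ways of recombining the four grandchildren of the root, and stops if none is better than the present one.

**Example 1.2.1.** Let $A=\{0,1\}^k$ with $k\ge25$, and let the digits be independent with probabilities $0.6$ and $0.4$. Distinct strings whose longest common prefix has length $i$ are at distance $h_i=1-i/(2k)$.

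Consider a node $v$ at depth $i\le k-2$. Its grandchildren have relative probabilities $0.36,0.24,0.24,0.16$. In units of $P(v)$, the three nodes that join them cost:

- $h_i+h_{i+1}$ in the present arrangement;
- more than $h_{i+1}+h_i$ in either of the other two balanced arrangements;
- at least $(1+0.64+0.40)h_{i+1}>h_i+h_{i+1}$ in an unbalanced arrangement.

So the algorithm returns the ultrametric tree itself. For this tree $\mu_U=\sum_{i<k}h_i\ge3k/4$, while $H_U=H(0.6,0.4)\sum_{i<k}h_i$ by (1), Theorem 1.3.4. Since $H(0.6,0.4)<0.971$, the excess is more than $k/50$.

The tests reported in (1) used at most 50 letters, far too few to show this effect.

## Section 1.3 The bounds

Put
$$\bar\eta=\tfrac12+(1-\gamma)\log e=1.1099\ldots,\qquad \kappa=\bar\eta-\tfrac12-\log\ln2=1.1387\ldots$$

**Theorem 1.3.1.** (upper bound): For a normalized hierarchical structure in which every cluster has probability at most $\log e-1$,
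$$L_U^*\le H_U+\kappa.$$
For every normalized hierarchical structure, $L_U^*\le H_U+\bar\eta+\frac12$.

**Theorem 1.3.2.** (matching lower bound): For every $\varepsilon>0$ there is a normalized hierarchical structure on an alphabet with uniform probability, in which all clusters have probability below $\varepsilon$ and
$$L_U^*>H_U+\kappa-\varepsilon.$$

A very simple structure already needs more than one bit.

**Theorem 1.3.3.** (equal weights): Let $P$ be uniform on $\{0,1,2\}^k$. Let distinct strings whose longest common prefix has length $i$ be at distance $1-i/k$. As $k\to\infty$,

1. $L_U^*-H_U\to\bar\eta$;
2. $\liminf(\mu_U^*-H_U)\ge\frac12+\log(e/\pi)=0.2911\ldots$

Some restriction on the clusters is necessary for the constant $\kappa$.

**Theorem 1.3.4.** (large clusters): The supremum of $L_U^*-H_U$, over all normalized hierarchical structures and probabilities, is at least $\frac12(\bar\eta+\log3)=1.3474\ldots$

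# Part 2 – A code that serves all levels

A cluster is easy to announce if its share of the code tree is a power of two. Section 2.1 gives the price of other shares. Section 2.2 shows that one code can charge every cluster no more than this price.

## Section 2.1 The toll

The following definition covers both code lengths.

**Definition 2.1.1.** (impurity and toll):

1. An *impurity* is a concave function $g$ on $[0,1]$ with $g(1)=0$ and $b(1-b)\le g(b)\le b$. The two main examples are
$$g_1(b)=b\ \ (b<1),\qquad g_2(b)=b(1-b).$$
2. Put $\beta_g(x)=g(\{x\})/x$ for $x>0$, and $\beta_g(0)=1$. Then $\max(0,1-x)\le\beta_g(x)\le\min(1,1/x)$.
3. The *toll* of $q>0$ is
$$\eta_g(q)=\log q+\sum_{r\ge0}\beta_g(2^rq)-\sum_{r<0}\bigl(1-\beta_g(2^rq)\bigr).$$

Both series converge uniformly on compact subsets of $(0,\infty)$. A shift of the index gives $\eta_g(2q)=\eta_g(q)$, so $\eta_g$ is bounded. We write $\eta=\eta_{g_1}$. This function is continuous at every $q$ that is not a dyadic rational.

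The $\nu$-th Fourier coefficient of a function $h$ of period 1 is $\int_0^1h(u)e^{-2\pi i\nu u}du$. Throughout, $z=2\pi i\nu/\ln2$.

**Lemma 2.1.2.** (properties of the toll):

1. If $q=\sum_{i\in I}2^{-i}$ for a finite non-empty set $I$ of positive integers, then $\sum_{i\in I}i2^{-i}/q=\log(1/q)+\eta(q)$.
2. The function $\eta(2^u)$ has mean $\bar\eta$. For $\nu\ne0$ its Fourier coefficient is $-\dfrac{\zeta(1+z)}{(1+z)\ln2}$.
3. The function $\eta_{g_2}(2^u)$ has mean $\log(e/\pi)-\frac12$.

Items 1 and 2 are from (3) and (4). Item 3 is a form of the constant in Delange's formula for digit sums (8). Short proofs are in the Appendix.

## Section 2.2 Binary addition along the hierarchy

**Lemma 2.2.1.** Let $Q$ be a positive measure on $A$ with $Q(A)\le1$. Assume that, for every cluster $B$, the ratio $Q(a)/P(a)$ is constant on $B$ and $Q(B)$ is not a dyadic rational. Then
$$L_U^*\le\sum_s\hat S(s)\sum_{B\in s}P(B)\Bigl[\log\frac1{Q(B)}+\eta(Q(B))\Bigr].$$

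**Proof**: For large $N$ put $n(a)=\lfloor2^NQ(a)\rfloor$ and $n(B)=\sum_{a\in B}n(a)$. Give each letter $a$ one perfect binary tree for each power of two in the binary expansion of $n(a)$, with that many leaves. Label all these leaves $a$.

Pass through the partitions from fine to coarse. In each cluster $B$, pool the trees of its sub-clusters, and join two trees of equal size under a new root for as long as possible. Then $B$ holds one tree for each power of two in $n(B)$. Later steps never break these trees.

The final trees have at most $2^N$ leaves in total. By Kraft's inequality they fit disjointly into the perfect tree of depth $N$. A tree with $2^{N-i}$ leaves then has its root at depth $i$.

Let each letter keep one of its leaves, chosen uniformly. Delete unused branches and contract nodes with one child, which delays nothing. A letter of $B$ is known to be in $B$ once its path enters one of the trees that $B$ held. Put $q=2^{-N}n(B)$. By Lemma 2.1.2.1, the expected contribution of $B$ to $L_s$ is at most
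$$\max_{a\in B}\frac{P(a)}{n(a)}\cdot n(B)\bigl[\log(1/q)+\eta(q)\bigr].$$
As $N\to\infty$ this tends to the term for $B$ in the lemma. ∎

To average out the toll we rescale the coarsest clusters at random, keeping the total share equal to 1. The following result of Wang and Wang (7) makes this possible.

**Theorem 2.2.2.** (joint mixability): Suppose finitely many distributions have decreasing densities on their supports $[a_i,b_i]$, and have means $c_i$. They admit a coupling with constant sum if and only if
$$\sum_i a_i+\max_i(b_i-a_i)\le\sum_i c_i\le\sum_i b_i-\max_i(b_i-a_i).$$

**Proof of Theorem 1.3.1**: Let the components $B_i$ of the coarsest partition have probabilities $p_i$. Let $\tau_i=2^{U_i}\ln2$ with $U_i$ uniform on $[0,1]$. Then $p_i\tau_i$ has mean $p_i$ and a decreasing density on $[p_i\ln2,\,2p_i\ln2]$. The condition of Theorem 2.2.2 reads
$$(1+\max p_i)\ln2\le1\le(2-\max p_i)\ln2,$$
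and it holds when $\max p_i\le\log e-1$. So the $\tau_i$ can be coupled with $\sum p_i\tau_i=1$.

Put $Q=\tau_iP$ on $B_i$. Lemma 2.2.1 applies almost surely. For a cluster $B\subseteq B_i$, the expectation of the bracket in that lemma is
$$\log\frac1{P(B)}-E\log\tau_i+\bar\eta=\log\frac1{P(B)}+\kappa.$$
This proves the first claim. For the second, take $Q=2^{-U}P$ on all of $A$, with $U$ uniform on $[0,1]$. ∎

# Part 3 – No code does better

Section 3.1 bounds the excess of an arbitrary code on ternary strings by a weighted average of the toll. Section 3.2 finds the best weights. Section 3.3 derives the remaining theorems.

## Section 3.1 The scale of a code settles down

**Definition 3.1.1.** Let $A_k=\{0,1,2\}^k$ have the uniform probability. Fix an impurity $g$ and a binary prefix code on $A_k$. The code need not be complete.

1. For $1\le j\le k$, $s_j$ is the partition by the first $j$ digits. Its entropy is $j\log3$.
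2. $d_j=\lceil j\log3\rceil$ and $u_j=d_j-j\log3$. Since $\log 3$ is irrational, the $u_j$ are equidistributed in $[0,1]$.
3. Extend every codeword by zeros. $V_d$ is the node reached after $d$ bits of the codeword of a random letter.
4. The *scale* at depth $d$ is $\tau_d=2^{-d}/P(V_d)$.
5. The impurity of level $j$ at depth $d$ is
$$\Gamma_{j,d}=E\sum_{B\in s_j}g\bigl(P(B|V_d)\bigr).$$

A node has at most two children, so $E[\tau_{d+1}|V_d]\le\tau_d$ and $E\tau_d\le1$. For $g=g_1$, $\Gamma_{j,d}$ is the probability that level $j$ is still undecided after $d$ bits. In that case $L_{s_j}=\sum_{d\ge0}\Gamma_{j,d}$.

A code can evade the toll of one level in two ways. It can adjust its scale, or it can spread each cluster over subtrees of different scales. The proof of the next theorem shows that both the scale and the proportions of this spread change little between most consecutive levels, while $u_j$ keeps rotating.

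**Theorem 3.1.2.** Let $g$ be an impurity. Let $w\ge0$ be continuous, of period 1 and mean 1. Assume that
$$\Psi(x)=-\log x+\int_0^1\eta_g(2^ux)\,w(u)\,du$$
is non-increasing. For every $\varepsilon>0$ there is an $M$ such that, for all large $k$ and every prefix code on $A_k$, the numbers
$$R_j=\sum_{0\le d<d_j+M}\Gamma_{j,d}-j\log3$$
satisfy

**[1]** $\displaystyle\qquad\frac1k\sum_{j=1}^kw(u_j)R_j\ \ge\ \frac1k\sum_{j=1}^kE\,\Psi(\tau_{d_j}+\varepsilon)-6\varepsilon.$

If $\Psi$ is also convex, the right side is at least $\Psi(1+\varepsilon)-6\varepsilon$.

**Proof**: The last sentence follows from Jensen's inequality and $E\tau_d\le1$. The proof of [1] is in the Appendix.

The next lemma connects the theorem to Sattath's length.

**Lemma 3.1.3.** Give each $s_j$ weight $1/k$, take $g=g_2$ and fix $M$. Uniformly over code trees on $A_k$,
$$\mu_U-H_U\ge1+\frac1k\sum_jR_j-O(k^{-1/4}).$$

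**Proof**: This is proved in the Appendix.

## Section 3.2 The extremal weights

In this section $g=g_1$. Equal weights give $\Psi(x)=\bar\eta-\log x$, and so the lower bound $\bar\eta$. The code of Part 2 spreads its scale over $[\ln2,2\ln2]$. For Jensen's inequality to be tight on that code, $\Psi$ should be linear on this interval. We therefore aim at

**[2]** $\displaystyle\qquad\Psi_*(x)=\max_{i\in\mathbb Z}\bigl[\kappa-i+(1-2^{-i}x)\log e\bigr].$

This function is convex and decreasing. The maximum is attained when $2^{-i}x\in[\ln2,2\ln2]$, so $\Psi_*(1)=\kappa$.

By Lemma 2.1.2.2, solving for $w$ requires division by $\zeta(1+z)$. This brings in the Möbius function $\mu(n)$. It is not automatic that the resulting weights are positive, and the next lemma provides this.

**Lemma 3.2.1.** (positivity): Let $f(y)=2^{\{y\}+1}-\{y\}-2$. The series
$$F(y)=\sum_{n\ge1}\frac{\mu(n)}n\,f(y-\log n)$$
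converges uniformly, and $F(y)\ge-1.41$ for all $y$.

**Proof**: This is proved in the Appendix, from known explicit bounds on $\sum_{n\le x}\mu(n)/n$.

**Theorem 3.2.2.** For every $\varepsilon>0$ there is a positive continuous $w$, of period 1 and mean 1, whose $\Psi$ is convex and decreasing and satisfies $\Psi(1)>\kappa-\varepsilon$.

**Proof**: Put $t_0=\log\ln2$ and
$$w_*(u)=1+\ln2\cdot F(-u-t_0).$$
By Lemma 3.2.1, $w_*$ is bounded and $w_*\ge1-1.41\ln2>0$.

For $\nu\ne0$, the functions $\{y\}$ and $2^{\{y\}}$ have Fourier coefficients $-1/(z\ln2)$ and $1/((1-z)\ln2)$. So $f$ has coefficient $(1+z)/(z(1-z)\ln2)$. Recall the classical identities
$$\sum_n\mu(n)/n=0,\qquad\sum_n\mu(n)n^{-1-z}=1/\zeta(1+z).$$
Termwise integration shows that $w_*$ has mean 1, and that its coefficient at $-\nu$ is
$$e^{-2\pi i\nu t_0}\,\frac{1+z}{z(1-z)\,\zeta(1+z)}.$$
By Lemma 2.1.2.2, the continuous function $t\mapsto\int_0^1\eta(2^{t+u})w_*(u)\,du$ therefore has mean $\bar\eta$ and coefficients

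**[3]** $\displaystyle\qquad-\frac{e^{-2\pi i\nu t_0}}{z(1-z)\ln2}.$

On the other hand, with $y=\{t-t_0\}$, formula [2] gives
$$\Psi_*(2^t)+t=\kappa+\log e+t_0+y-2^y.$$
This continuous function has mean $\kappa+t_0+\frac12=\bar\eta$, and its coefficients are also [3]. The two functions are thus equal, which says that $w_*$ produces $\Psi_*$.

Finally put $w(u)=\frac1{2h}\int_{-h}^hw_*(u-t)\,dt$. This $w$ is positive and continuous, with mean 1, and it produces
$$\Psi(x)=\frac1{2h}\int_{-h}^h\Psi_*(2^tx)\,dt.$$
This is convex and decreasing, and $\Psi(1)\to\kappa$ as $h\to0$. ∎

## Section 3.3 The examples

**Proof of Theorem 1.3.2**: Take $w$ from Theorem 3.2.2, and $j_0\ge1$ with $3^{-j_0}<\varepsilon$. On $A_k$ put
$$\hat S(s_j)=w(u_j)/W_k\quad(j_0\le j\le k),\qquad W_k=\sum_{j=j_0}^kw(u_j).$$
Equidistribution gives $W_k/k\to1$.

Apply Theorem 3.1.2 with $g_1$ and an arbitrary accuracy $\varepsilon'$. We have $L_{s_j}-j\log3\ge R_j$. Also $R_j\le M+1$, so omitting the levels $j<j_0$ lowers the left side of [1] by at most $O(1/k)$. Hence
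$$\liminf_k\,(L_U^*-H_U)\ge\Psi(1+\varepsilon')-6\varepsilon'.$$
As $\varepsilon'\to0$, the right side tends to $\Psi(1)>\kappa-\varepsilon$. ∎

**Proof of Theorem 1.3.3**: Here $\hat S(s_j)=1/k$, so take $w=1$. Then $\Psi(x)$ is the mean of the toll minus $\log x$, which is convex and decreasing.

With $g_1$, Theorem 3.1.2 gives $\liminf(L_U^*-H_U)\ge\bar\eta$. Lemma 2.2.1 with $Q=P$ gives $L_U^*-H_U\le\frac1k\sum_j\eta(2^{u_j})$. This tends to $\bar\eta$, because $\eta(2^u)$ is bounded with only countably many discontinuities, hence Riemann integrable.

With $g_2$, Theorem 3.1.2 and Lemmas 3.1.3 and 2.1.2.3 give
$$\liminf(\mu_U^*-H_U)\ge1+\log(e/\pi)-\tfrac12.\qquad∎$$

**Proof of Theorem 1.3.4**: Add to $A_k$ a letter $*$ of probability $p$, keeping the other letters equiprobable. Give weight $\frac12$ to the partition $\{A_k,\{*\}\}$, and weight $\frac1{2k}$ to each $s_j\cup\{\{*\}\}$. For fixed $k$ there are finitely many code trees, so we may let $p\to0$.

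Fix a code. Let $T$ be the first position at which the codeword of a uniform letter of $A_k$ differs from that of $*$. Apply [1], with $g_1$ and $w=1$, to the codewords of $A_k$. The limiting excess is at least
$$\frac12\Bigl[ET+\frac1k\sum_jR_j\Bigr]\ge\frac12\Bigl[\bar\eta-6\varepsilon-\frac1k\sum_jE\log\bigl(2^{-T}(\tau_{d_j}+\varepsilon)\bigr)\Bigr].$$

At depth $d$, at most $2^{d-i}$ nodes have $T=i\le d$, and there is at most one other node. Therefore
$$E[2^{-T}\tau_d]=2^{-d}\sum_vE[2^{-T}\mid V_d=v]\le\tfrac13+4^{-d}.$$
By Jensen's inequality, $E\log(2^{-T}(\tau_d+\varepsilon))\le\log(\frac13+4^{-d}+\varepsilon)$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## Section 3.4 Discussing the bounds

In traditional IT an excess near one bit needs a letter of probability near 1. In a hierarchy a larger excess appears even when all letters are equiprobable and all clusters are tiny. It arises because one scale has to serve many levels. For the decoding length the jump is from Gallager's $0.0861$ to exactly $\kappa$.

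For the claim in (1) there are three consequences. The algorithm must be replaced (Example 1.2.1). The existence of a code with $\mu_U\le H_U+1$ holds up to $0.139$ bit when no cluster exceeds $\log e-1$ (Theorem 1.3.1). That last gap cannot be closed by any argument that bounds $D(v_0,v_1)$ by the diameter of $v$, since such an argument bounds $L_U$ as well (Lemma 1.1.3 and Theorem 1.3.2).

The exact constant for $L_U$ with unrestricted clusters remains open, as do the exact constants for $\mu_U$.

# Appendix

**Lemma 2.1.2** (properties of the toll).

**Proof**: 1. For $q<1$ the terms with $r<0$ vanish, so $\log(1/q)+\eta(q)=\sum_{r\ge0}\{2^rq\}/(2^rq)$. Now use $2^{-r}\{2^rq\}=\sum_{i\in I,\,i>r}2^{-i}$ and sum over $r$.

2 and 3. Integrate over $u\in[-1,0)$ and substitute $x=2^{r+u}$ in each term. The mean of $\eta_g(2^u)$ is
$$\frac12+\frac1{\ln2}\Bigl[\int_1^\infty\beta_g(x)\frac{dx}x-\int_0^1(1-\beta_g(x))\frac{dx}x\Bigr].$$
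For $g_1$ the two integrals are $1-\gamma$ and $0$. For $g_2$ the second is $1$, and by Stirling's formula the first is
$$\sum_{n\ge1}\bigl[(2n+1)\ln(1+1/n)-2\bigr]=2-\ln2\pi.$$

For $\nu\ne0$, the same substitution shows that the coefficient of $\eta(2^u)$ is
$$-\frac1{z\ln2}+\frac1{\ln2}\int_{1/2}^\infty\{x\}x^{-2-z}dx.$$
The integral over $[\frac12,1]$ vanishes because $2^z=1$. The integral over $[1,\infty)$ is $\frac1z-\frac{\zeta(1+z)}{1+z}$, by the standard integral formula for $\zeta$. ∎

**Theorem 3.1.2** (inequality [1]).

**Proof**: All constants below are independent of $k$ and of the code.

*Step 1: a finite window of depths.* Put $\tilde g(b)=\min(g(b),n(1-b))$ with $n\ge1$. This is a continuous impurity, and $\beta=\beta_{\tilde g}$ is uniformly continuous on $[0,\infty)$. We have $0\le\beta_g-\beta\le\min(x,1/x)$. By dominated convergence we can fix $n$ so that
$$\frac{\max w}{\ln2}\int_0^\infty(\beta_g-\beta)\,\frac{dx}x\le\varepsilon.$$
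Replacing $g$ by $\tilde g$ then lowers $\Psi$ by at most $\varepsilon$ at every point. Define
$$\phi(x,u)=u-M+\sum_{r=-M}^{M-1}\beta(2^{r+u}x),\qquad\Phi(x)=\int_0^1\phi(x,u)w(u)\,du.$$
We claim that for large $M$,

**[4]** $\qquad\Phi(x)\ge\Psi(x+\varepsilon)-2\varepsilon-\varepsilon x\qquad$ for all $x\ge0$.

Since $\beta(y)\ge\max(0,1-y)$, we have $\Phi(x)\ge t-2^{t+1}x$ for every integer $t$ with $|t|\le M$. Also $\Psi(x+\varepsilon)\le\Psi(\varepsilon)$. A fixed $t\ge\Psi(\varepsilon)+1$ thus gives [4] for all small $x$. A fixed $t$ with $2^{t+1}\le\varepsilon/2$ gives it for all large $x$.

The remaining $x$ lie in a compact subset of $(0,\infty)$ that does not depend on $M$. There $\phi(x,u)\to\eta_{\tilde g}(2^ux)-\log x$ uniformly as $M\to\infty$, so eventually $\Phi(x)\ge\Psi(x)-2\varepsilon$. This proves [4]. Fix such an $M$, with $2^{1-M}\le\varepsilon$ as well.

*Step 2: a single depth.* Put $\delta=\varepsilon/(4M)$ and $K=1+1/\delta$. Choose $N\ge1$ so large that $2^{M+1}N^{-1/2}\le\delta$, and that $\beta$ varies by at most $\delta/2$ on intervals of length $2^{M+1}/N$.

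For an offset $\xi\in[0,1)$, to be fixed in Step 3, define the truncated scale and its *label*:
$$\sigma_d=\min(\tau_d,K),\qquad Z_d=\lfloor N\sigma_d+\xi\rfloor.$$
Let $B_j$ be the component of $s_j$ that contains the random letter. Let $\mathbf a_{j,d}$ be the conditional law of $Z_d$ given $B_j$, viewed as a vector indexed by labels. Put
$$\alpha_{j,d}=\mathbf a_{j,d}(Z_d),\qquad\theta_{j,d}=\alpha_{j,d}\,\sigma_d\le\min(\tau_d,K).$$
Thus $\alpha_{j,d}$ is the fraction of the letter's cluster that shares its label. We claim that if $c=2^d3^{-j}\le2^{M+1}$, then

**[5]** $\qquad\Gamma_{j,d}\ge E\,\beta(c\,\theta_{j,d})-2\delta.$

The top label $\lfloor NK+\xi\rfloor$ requires $\tau_d>K-1$. By Markov's inequality it has probability at most $\delta$, and we discard it.

Fix another label and a cluster $B\in s_j$. Let $G$ be the set of letters of $B$ with this label, and assume it is non-empty. Let $v$ range over the nodes of depth $d$ with this label. Their scales $\tau_v$ are below $K$ and within $1/N$ of each other.

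Put $b_v=P(B|v)$ and $x=\sum_vb_v$. Let $\bar\tau$ be the mean of $\tau_d$ on $G$. Since $P(v)=2^{-d}/\tau_v$,
$$x=2^d\,\bar\tau\,P(G)=c\,P(G|B)\,\bar\tau.$$
Hence $|x-c\,\theta_{j,d}|\le c/N$ on $G$. This label and cluster contribute at least $\sum_vP(v)\tilde g(b_v)$ to $\Gamma_{j,d}$. Let $t=\max_v\tau_v$. There are two cases.

- Suppose $t\le N^{-1/2}$. Then $b_v\le x\le\delta$. As $\tilde g(b)\ge b(1-b)$, the contribution is at least $(1-\delta)P(G)$.
- Suppose $t>N^{-1/2}$. The function $y\mapsto\tilde g(\{y\})$ is subadditive. For $a+b\le1$ this follows from concavity and $\tilde g(0)=0$. For $a,b<1<a+b$, apply the same fact to $\tilde g(1-\cdot)$ at $1-a$ and $1-b$. So the contribution is at least
$$\frac{2^{-d}}t\,\tilde g(\{x\})=\frac{\bar\tau}t\,P(G)\beta(x)\ge P(G)\bigl(\beta(x)-N^{-1/2}\bigr).$$

In both cases the contribution is at least $E[(\beta(c\,\theta_{j,d})-\delta)\mathbf 1_G]$. Summing over labels and clusters gives [5].

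*Step 3: slow variation.* The process $Y_d=K-\sigma_d$ is a submartingale with values in $[0,K]$. Hence
$$E(\sigma_{d+1}-\sigma_d)^2\le EY_{d+1}^2-EY_d^2,$$
and these terms sum to at most $K^2$. By Cauchy–Schwarz,
$$\sum_{d<d_k+M}E|\sigma_{d+1}-\sigma_d|=O(\sqrt k).$$
For a uniform offset, the chance that $Z_{d+1}\ne Z_d$ is at most $N|\sigma_{d+1}-\sigma_d|$. So we can fix $\xi$ with
$$\sum_{d<d_k+M}P(Z_{d+1}\ne Z_d)=O(\sqrt k).$$

Every coordinate of $\mathbf a_{j,d}-\mathbf a_{j,d'}$ is at most $P(Z_d\ne Z_{d'}\mid B_j)$ in absolute value. Therefore $E|\alpha_{j,d}-\alpha_{j,d'}|\le2P(Z_d\ne Z_{d'})$. Write $\theta_j=\theta_{j,d_j}$. As the $d_j$ are strictly increasing, for each $|r|\le M$,

**[6]** $\displaystyle\qquad\sum_{j:\,d_j\ge M}E|\theta_{j,d_j+r}-\theta_j|=O(\sqrt k).$

Next write $\mathbf a_j=\mathbf a_{j,d_j}$. Since $s_{j+1}$ refines $s_j$, we have $E[\mathbf a_{j+1}|B_j]=\mathbf a_{j,d_{j+1}}$. In the Euclidean norm,
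$$\begin{aligned}E\|\mathbf a_{j+1}-\mathbf a_j\|^2&=E\|\mathbf a_{j+1}\|^2-E\|\mathbf a_j\|^2-2E\langle\mathbf a_j,\mathbf a_{j,d_{j+1}}-\mathbf a_j\rangle\\&\le E\|\mathbf a_{j+1}\|^2-E\|\mathbf a_j\|^2+2P(Z_{d_{j+1}}\ne Z_{d_j}).\end{aligned}$$
The sum over $j<k$ is $O(\sqrt k)$, so $\sum_{j<k}E\|\mathbf a_{j+1}-\mathbf a_j\|=O(k^{3/4})$. Moreover
$$|\alpha_{j+1,d_{j+1}}-\alpha_{j,d_j}|\le\mathbf 1[Z_{d_{j+1}}\ne Z_{d_j}]+\|\mathbf a_{j+1}-\mathbf a_j\|.$$
Together with the bound on the increments of $\sigma_d$, this gives

**[7]** $\displaystyle\qquad\sum_{j<k}E|\theta_{j+1}-\theta_j|=O(k^{3/4}).$

*Step 4: averaging.* There are at most $2^d$ nodes at depth $d$, and $g(b)\ge b(1-b)$. So at every depth
$$\Gamma_{j,d}\ge1-\sum_vP(v)\max_BP(B|v)\ge1-2^d3^{-j}.$$
Use this for $d<d_j-M$, and use [5] for the next $2M$ depths. For $d_j\ge M$ we get
$$R_j\ge u_j-M+\sum_{r=-M}^{M-1}E\,\beta(2^{r+u_j}\theta_{j,d_j+r})-2\varepsilon.$$
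The other $j$ are bounded in number and have bounded $R_j$. By [6] and the uniform continuity of $\beta$,
$$\frac1k\sum_jw(u_j)R_j\ge\frac1k\sum_jE\bigl[w(u_j)\phi(\theta_j,u_j)\bigr]-2\varepsilon-o(1).$$

The function $w(u)\phi(x,u)$ is uniformly continuous on $[0,K]\times[0,1]$. An irrational rotation is equidistributed uniformly in its starting point. So for every $\rho>0$ there is a $J$ with the following property: for all $x\in[0,K]$, the average of $w(u_j)\phi(x,u_j)$ over any $J$ consecutive indices is within $\rho$ of $\Phi(x)$.

Cut $1,\dots,k$ into blocks of length $J$, and replace each $\theta_j$ by the first value in its block. By [7], this changes the averages of $E[w(u_j)\phi(\theta_j,u_j)]$ and of $E\Phi(\theta_j)$ by $o(1)$. As $\rho$ is arbitrary,
$$\frac1k\sum_jw(u_j)R_j\ge\frac1k\sum_jE\,\Phi(\theta_j)-2\varepsilon-o(1).$$
Finally, $\theta_j\le\tau_{d_j}$ and $E\tau_{d_j}\le1$. So [4] gives $E\Phi(\theta_j)\ge E\Psi(\tau_{d_j}+\varepsilon)-3\varepsilon$, and [1] follows. ∎

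**Lemma 3.1.3** (Sattath's length and the impurity $g_2$).

**Proof**: Fix $j$ and put $G(v)=1-\sum_{B\in s_j}P(B|v)^2$. Then $\Gamma_{j,d}=EG(V_d)$, which is non-increasing in $d$ by concavity.

At an internal node $v$ of depth $d$, let $P(v_0|v)=(1+\delta)/2$ with $\delta\ge0$. Let $a$ and $b$ be the laws of the component of $s_j$ given $v_0$ and given $v_1$. Put $D_j(v)=1-\langle a,b\rangle$, so that $D(v_0,v_1)=\frac1k\sum_jD_j(v)$. Define
$$e_j(v)=D_j(v)-2G(v)+\tfrac{1+\delta}2G(v_0)+\tfrac{1-\delta}2G(v_1).$$
Expanding the squares gives
$$e_j(v)=\tfrac\delta2(\|a\|^2-\|b\|^2)+\tfrac{\delta^2}2\|a-b\|^2\ge-\delta.$$
The entries of $a$ and $b$ are at most $3^{-j}/P(v_0)$ and $3^{-j}/P(v_1)$ respectively. With $G(v)\le1$ this gives a second bound,
$$e_j(v)\ge-\langle a,b\rangle-\tfrac{1+\delta}2\|a\|^2-\tfrac{1-\delta}2\|b\|^2\ge-4\cdot3^{-j}/P(v).$$
The geometric mean of the two bounds yields $e_j(v)\ge-2\sqrt{2^d3^{-j}}\sqrt{\delta\,\tau_d}$. At and below the leaves put $D_j=e_j=0$ and $\delta=1$. Write $\delta_d$ for the value of $\delta$ at $V_d$.

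With $n=d_j+M$,
$$\sum_{d\le n}ED_j(V_d)=\sum_{d\le n}\bigl(2\Gamma_{j,d}-\Gamma_{j,d+1}+Ee_j(V_d)\bigr)\ge\Gamma_{j,0}+\sum_{d<n}\Gamma_{j,d}+\sum_{d\le n}Ee_j(V_d).$$
Here $\Gamma_{j,0}=1-3^{-j}$, and deeper nodes add a non-negative amount to $\mu_U$. For fixed $d$, the numbers $\sqrt{2^d3^{-j}}$ with $d\le d_j+M$ have a geometric sum, bounded in terms of $M$. Averaging over $j$ gives
$$\mu_U-H_U\ge1+\frac1k\sum_jR_j-\frac{O(1)}k\Bigl(1+\sum_{d\le d_k+M}E\sqrt{\delta_d\tau_d}\Bigr).$$

It remains to bound the last sum. We have
$$E[\sqrt{\tau_{d+1}}\mid V_d]=\sqrt{\tau_d}\;\frac{\sqrt{1+\delta_d}+\sqrt{1-\delta_d}}2\le\sqrt{\tau_d}\,\Bigl(1-\frac{\delta_d^2}8\Bigr).$$
So $E\sqrt{\tau_d}\le1$ and $\sum_dE[\delta_d^2\sqrt{\tau_d}]\le8$. Since $\sqrt{\delta\tau}=(\delta^2\sqrt\tau)^{1/4}(\sqrt\tau)^{3/4}$, Hölder's inequality bounds the sum by $O(k^{3/4})$. ∎

**Lemma 3.2.1** (positivity).

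**Proof**: Let $m(x)=\sum_{n\le x}\mu(n)/n$. We use three known bounds:

- (a) $|m(x)|\le1/(2\sqrt x)$ for $3\le x\le7.7\cdot10^9$;
- (b) $|m(x)|\le0.0145/\ln x$ for $x\ge10^5$;
- (c) $|m(x)|\le546/\ln^2x$ for $x\ge2$.

Bound (a) is a computation of Helfgott ((9), Section 2.4). Bounds (b) and (c) follow from Théorème A of (10), which has the better constants $0.0130073$ and $362.84$. For earlier bounds of these types see (11, 12).

On $[0,1)$ the function $f$ increases from 0 to 1, so its variation over a period is 2. Write $f_n=f(y-\log n)$.

*The terms $n>64$.* Partial summation gives, for integers $X<Y$,
$$\sum_{X<n\le Y}\frac{\mu(n)}nf_n=m(Y)f_Y-m(X)f_{X+1}+\sum_{X<n<Y}m(n)(f_n-f_{n+1}).$$
The sum of $|f_n-f_{n+1}|$ over $2^i<n\le2^{i+1}$ is at most 2. Let $m_i$ be the maximum of $|m|$ on $[2^i,2^{i+1}]$. Use (a) for $6\le i\le31$, (b) for $32\le i\le55000$, and (c) beyond. Then
$$\sum_{i\ge6}m_i\le\frac{1}{16(1-2^{-1/2})}+0.021\ln\frac{55000}{31}+\frac{1137}{55000}<0.214+0.158+0.021=0.393.$$
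So the series converges uniformly. Its terms with $n>64$ sum to at least $-\frac1{16}-2\cdot0.393>-0.849$.

*The terms $n\le64$.* We have $f_{2n}=f_n$, and multiples of 4 contribute nothing. For odd $n<32$, the terms $n$ and $2n$ combine to $\mu(n)f_n/(2n)$. The odd $n\le64$ with $\mu(n)=-1$ are the odd primes. Dropping the non-negative terms other than $n=1$, the sum is at least
$$\frac12\Bigl(f_1-\frac{f_3}3\Bigr)-\frac12\sum_{5\le p\le31}\frac1p-\sum_{37\le p\le61}\frac1p\ \ge\ \frac12\Bigl(f_1-\frac{f_3}3\Bigr)-0.367-0.149,$$
where $p$ ranges over primes.

For $\log\frac32\le y<1$ we have $f_3\le f_1$, so $f_1-f_3/3\ge0$. For $0\le y<\log\frac32$, the derivative of $f_1-f_3/3$ is $\frac{10}9\,2^y\ln2-\frac23>0$. The minimum is therefore at $y=0$, where the value is $-\frac13(\frac23-\log\frac43)>-0.084$.

Altogether $F(y)\ge-0.849-0.367-0.149-0.042=-1.407$. ∎
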